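\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[scale=0.74,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bv}{\mathbf v}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Stationary counterexamples for variance comparison]{Sharp stationary counterexamples to the variance comparison for Gaussian maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conjecture of Huang implies that raising the nonnegative correlations of $N$ standard Gaussians cannot lower the variance of their maximum. We determine, up to constants, how far this is from being true for stationary sequences with unit variance and nonnegative correlations. For every large $N$ we construct two such sequences $X$ and $Y$, with $Y$ at least as correlated as $X$ at every lag. The maximum of $N$ terms has variance of order $1/\log\log N$ for $X$, and of order $1/\log N$ for $Y$, the smallest order possible. We then prove that nothing worse can happen in this class: if the variance is $v$ for $Y$, it is at most $C/\log(e/v)$ for $X$. Thus superconcentration passes from $Y$ to $X$, the logarithmic loss is unavoidable, and the largest ratio of the two variances has order $\log N/\log\log N$. The same order is obtained for the largest factor by which the variance of the maximum can grow as the sample is lengthened to size $N$.
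\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_t)_{t\in\bbZ}$ be a centered stationary Gaussian sequence, and let $r_X(t)=E[X_0X_t]$.

\begin{assump}\label{assump}
$r_X(0)=1$ and $r_X(t)\geq0$ for all $t$.
\end{assump}

We write $\cS$ for the class of these sequences, and $\bG$ for an i.i.d.\ standard Gaussian sequence or vector. Put
\[
M_N(x)=\max_{1\le t\le N}x_t,\qquad V_N(X)=\Var(M_N(X)).
\]

\begin{problem}\label{problem}
Let $X,Y\in\cS$ with $r_X\le r_Y$. How large can $V_N(X)$ be in terms of $V_N(Y)$? How large can it be in terms of $V_P(X)$, where $P\le N$?
\end{problem}

For the means, Slepian's lemma \cite{Sle62} gives $E M_N(X)\ge E M_N(Y)$. Huang \cite{Hua21} asked for a counterpart for the variances and obtained the following.

\begin{theorem}[{\cite[Theorem 1.4 and Corollary 1.5]{Hua21}}]\label{thm:Huang}
Let $N\ge3$. Let $Y$ be a centered Gaussian vector in $\bbR^N$ with unit variances, in which one pair has correlation in $(0,1)$ and all other pairs are uncorrelated. Then $V_N(\bG)\le V_N(Y)$. Moreover, $V_N(\bG)\le V_{N-1}(\bG)$.
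\end{theorem}

Huang also conjectured a covariance inequality \cite[Conjecture 1]{Hua21}, and showed that it would give $V_N(X)\le V_N(Y)$ whenever the correlation matrices satisfy $0\le\Sigma^X\le\Sigma^Y$ entrywise. Without any symmetry, this conclusion is easily defeated by moving the maximum from one group of coordinates to another; see Remark \ref{rmk:blocks}. Stationarity is the natural way to exclude such examples, which leads to Problem \ref{problem}.

As in \cite{Hua21}, we use the smooth convex function
\[
Q_\beta(x)=\frac1\beta\log\sum_{t=1}^Ne^{\beta x_t},\qquad 0\le Q_\beta-M_N\le\frac{\log N}{\beta},
\]
whose partial derivatives $p_t=\partial Q_\beta/\partial x_t$ form a probability vector. We also use the classical interpolation formula for the variance; see \cite[Lemma 3.3]{Cha08}. Let $f:\bbR^d\to\bbR$ be smooth, with bounded derivatives of every positive order. For $-1\le b\le1$, let $H_b=b\bG+\sqrt{1-b^2}\,\bG'$, where $\bG'$ is an independent copy of $\bG$, and set $\psi(b)=E\langle\nabla f(\bG),\nabla f(H_b)\rangle$. Expansion in Hermite polynomials gives
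\begin{equation}\label{series}
\psi(b)=\sum_{k\ge0}a_kb^k,\qquad a_k\ge0,\qquad \sum_{k\ge0}a_k=E|\nabla f(\bG)|^2,
\end{equation}
and
\begin{equation}\label{interp}
\Var(f(\bG))=\int_0^1\psi(b)\,db\ \ge\ \psi(0)=|E\nabla f(\bG)|^2 .
\end{equation}

We next recall what is known about the size of $V_N$. With unit variances one always has $V_N\le1$, while $V_N(\bG)\sim\pi^2/(12\log N)$. Ding, Eldan and Zhai showed that the latter order is the smallest possible.

\begin{theorem}[{\cite[Corollary 1.9]{DEZ15}}]\label{thm:DEZ}
There is an absolute constant $c>0$ such that $V_N(Y)\ge c/\log N$ for every $N\ge2$ and every centered Gaussian vector $Y$ in $\bbR^N$ with unit variances.
\end{theorem}

For a fixed stationary sequence, the maximum has a Gumbel limit when $r_X(t)\log t\to0$ \cite{Ber64}. It has a Gaussian limit when $r_X(t)\log t\to\infty$ and $r_X$ decays regularly enough \cite{MY75,LM26}. Chatterjee \cite[Section 11]{Cha08} and Tanguy \cite{Tan15} bound its fluctuations in terms of a decreasing majorant of the correlations. The sequences that turn out to be extremal for Problem \ref{problem} lie outside these results, because their correlations return to large values at arithmetically special lags. We know of no earlier stationary example in which the inequalities of Theorem \ref{thm:Huang} fail by an unbounded factor.

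Our first main result provides one.

\begin{theorem}\label{thm:example}
Fix $\eta\in(0,1)$. There is $c(\eta)>0$ with the following property. For every sufficiently large $N$ there are $X,Y\in\cS$, depending on $N$, and an integer $P\in[N^{1-\eta},N]$, such that $r_X\le r_Y$ and
\begin{equation}\label{example}
V_N(Y)=V_P(X)=(1+o(1))\frac{\pi^2}{12\log P},\qquad V_N(X)\ge\frac{c(\eta)}{\log\log N}.
\end{equation}
Here $o(1)\to0$ as $N\to\infty$.
\end{theorem}

So the more correlated sequence has a variance within a factor $(1-\eta)^{-1}+o(1)$ of the i.i.d.\ value, and the less correlated one is barely superconcentrated. At the price of an arbitrarily slowly growing factor, the growth of the variance with the sample size can be seen in one fixed sequence.

\begin{theorem}\label{thm:single}
Let $\omega(N)\to\infty$. There are $X\in\cS$ with $r_X(t)\to0$ as $t\to\infty$, and integers $N_j'<N_j\to\infty$, such that
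\[
\frac{V_{N_j}(X)}{V_{N_j'}(X)}\ge\frac{\log N_j}{\omega(N_j)\log\log N_j}\qquad\text{for all }j.
\]
\end{theorem}

The second main result says that Theorem \ref{thm:example} is the worst case.

\begin{theorem}\label{thm:comparison}
There is an absolute constant $C$ with the following property. Let $X\in\cS$ and $1\le P\le N$. Let $Y$ be a centered Gaussian vector in $\bbR^P$, not necessarily stationary, with unit variances and $E[Y_sY_t]\ge r_X(s-t)$ for all $s,t$. Then
\begin{equation}\label{comparison}
V_N(X)\le\frac{C}{\log(e/V_P(Y))}.
\end{equation}
\end{theorem}

Together the two results answer Problem \ref{problem}. We write $\asymp$ for equality up to absolute constant factors.

\begin{corollary}\label{cor:sharp}
For $0<v\le1$,
\begin{equation}\label{modulus}
\sup\big\{V_N(X):\ N\ge1,\ X,Y\in\cS,\ r_X\le r_Y,\ V_N(Y)\le v\big\}\asymp\frac1{\log(e/v)}.
\end{equation}
For all sufficiently large $N$,
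\begin{equation}\label{ratios}
\sup_{\substack{X,Y\in\cS\\ r_X\le r_Y}}\frac{V_N(X)}{V_N(Y)}
\ \asymp\
\sup_{\substack{X\in\cS\\ 1\le P\le N}}\frac{V_N(X)}{V_P(X)}
\ \asymp\ \frac{\log N}{\log\log N}.
\end{equation}
\end{corollary}

\begin{remark}\label{rmk:blocks}
The stationarity of $X$ cannot be dropped from Theorem \ref{thm:comparison}. Let $N=m^4+m$. Let $X$ consist of $m^4$ standard Gaussians with common correlation $1/2$, and $m$ further independent ones. The maxima of the two groups have means asymptotic to $2\sqrt{\log m}$ and $\sqrt{2\log m}$. By Gaussian concentration, $M_N(X)$ differs from the first of them by $o(1)$ in $L^2$, so $V_N(X)\to1/2$. Raising the correlation $1/2$ to $1$ gives a vector $Y$ with $V_N(Y)=V_{m+1}(\bG)\asymp1/\log N$.
\end{remark}

\begin{remark}\label{rmk:taper}
The sequences in Theorem \ref{thm:example} may be taken to have finite range of dependence. Multiply $r_X$ and $r_Y$ by the correlation function $(1-|t|/J)_+$, with $J$ very large. The variance of the maximum is continuous in the covariance matrix, so the estimates in \eqref{example} persist, with the first equality holding up to a factor $1+o(1)$.
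\end{remark}

We close the introduction with a question that we have not settled.

\begin{problem}
Does \eqref{comparison} hold for stationary sequences $X$ with correlations of both signs?
\end{problem}

Section 2 contains the construction and the proofs of Theorems \ref{thm:example} and \ref{thm:single}. In Section 3 we prove Theorem \ref{thm:comparison} and Corollary \ref{cor:sharp}. Section 4 gives a criterion for superconcentration and comments on directed polymers.

\section{Examples for the stationary case}

Let $\varphi$ and $\bPhi$ be the standard Gaussian density and upper tail. For an integer $m\ge3$, define $u_m>0$ by $m\bPhi(u_m)=1$. We use the standard facts that $u_m^2\le2\log m$ and that, as $m\to\infty$,
\[
u_m^2\sim2\log m,\qquad \varphi(u_m)\sim u_m/m,\qquad m\bPhi(u_m+x/u_m)\to e^{-x}.
\]

\begin{lemma}\label{lem:tail}
Let $Z$ be a centered Gaussian vector in $\bbR^m$ with unit variances. Suppose that $u>0$ and $B\ge1$ satisfy $m\bPhi(u)\le B$ and $\Pr(M_m(Z)>u)\ge1/2$. Then
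\[
\Pr\big(u|M_m(Z)-u|\ge x\big)\le C_Be^{-c_Bx},\qquad x\ge0,
\]
where $C_B,c_B>0$ depend only on $B$.
\end{lemma}

\begin{proof}
For $y\ge0$ we have $\bPhi(u+y)\le e^{-uy}\bPhi(u)$. The union bound then gives $\Pr(u(M_m(Z)-u)\ge x)\le Be^{-x}$.

Let $F(x)=\Pr(u(M_m(Z)-u)\le x)$. Then $F(0)\le1/2$ and $F(x_0)\ge3/4$ for $x_0=\log(4B)$. Since $M_m$ is convex, $F$ is log-concave by Pr\'ekopa's theorem. Hence $F(-x)\le(2/3)^{x/x_0}$ for $x\ge0$.
\end{proof}

Since $1-(1-1/m)^m>1/2$, the lemma provides absolute constants $C_0,c_0>0$ such that
\begin{equation}\label{iidtail}
\Pr\big(u_m|M_{m'}(\bG)-u_m|\ge x\big)\le C_0e^{-c_0x},\qquad 3\le m\le m'\le2m,\quad x\ge0.
\end{equation}

Here is the construction. Take $\delta\in(0,1)$, a large integer $q$, and $n\ge1$ distinct primes $q_1,\dots,q_n$ in $(q,2q]$. Put $P=q_1\cdots q_n$. Let $g=(g_{l,j})$, with $1\le l\le n$ and $j\in\bbZ/q_l\bbZ$, be i.i.d.\ standard Gaussians. Let $w\in\cS$ be independent of $g$. It will be i.i.d.\ in the proof of Theorem \ref{thm:example}. Define
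\begin{equation}\label{defX}
X_t=\sqrt{\frac\delta n}\,\sum_{l=1}^ng_{l,\,t\bmod q_l}+\sqrt{1-\delta}\,w_t .
\end{equation}
Then $X\in\cS$, and
\begin{equation}\label{rX}
r_X=\delta\rho+(1-\delta)r_w,\qquad \rho(t)=\frac1n\#\{l:\ q_l\text{ divides }t\}.
\end{equation}
By the Chinese remainder theorem, $t\mapsto(t\bmod q_l)_{l\le n}$ identifies the residues modulo $P$ with $A=\prod_l\bbZ/q_l\bbZ$.

The intuition, which the proofs do not use, is that the noise $w$ acts as a heat bath whose temperature falls as the sample grows. The part of the maximum that depends on $g$ then resembles a sum of $n$ independent free energies of random energy models \cite{Der81}, one for each prime. Such a free energy has polynomially small fluctuations above the freezing temperature, and much larger ones below it \cite{BKL02}. The next two lemmas treat the two sides of this transition.

\begin{lemma}\label{lem:hot}
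For every $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)\in(0,1)$ with the following property. Suppose that $w$ is i.i.d., and let $q\to\infty$ with $1\le n\le q^\kappa$ and any choice of the primes. Then
\[
\Pr\big(M_P(X)\le u_P+x/u_P\big)\to\exp(-e^{-x})\quad(x\in\bbR),\qquad V_P(X)\sim\frac{\pi^2}{12\log P}.
\]
\end{lemma}

\begin{proof}
Choose $\alpha>1$ with $(2\alpha-1)\delta<1$, and then
\begin{equation}\label{kappa}
0<\kappa<\min\{(\alpha-1)^2\delta,\ 1-(2\alpha-1)\delta\}.
\end{equation}
Fix $x$. In this proof $C$ may depend on $x$ and $\delta$. Set $\tau=u_P+x/u_P$ and $\lambda=\tau\sqrt{\delta/n}$. Since $\log P\sim n\log q$, we have $\lambda^2\sim2\delta\log q$.

Index $X_1,\dots,X_P$ by $a\in A$. Given $g$, these variables are independent. For all real $y$ and $\theta>0$, integrating $e^{-z^2/2}\le e^{-\theta z+\theta^2/2}$ over $z>y$ gives
\[
\bPhi(y)\le\frac{e^{-\theta y+\theta^2/2}}{\theta\sqrt{2\pi}}.
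\]
With $\theta=\tau\sqrt{1-\delta}$, this yields
\begin{equation}\label{conditional}
\Pr(X_a>\tau\mid g)\le\frac{\varphi(\tau)}{\tau\sqrt{1-\delta}}\prod_{l=1}^ne^{\lambda g_{l,a_l}-\lambda^2/2}
\le\frac CP\prod_{l=1}^ne^{\lambda g_{l,a_l}-\lambda^2/2}.
\end{equation}

We use a truncated second moment argument. Let $\chi_a$ be the indicator of the event that $g_{l,a_l}\le\alpha\lambda$ for all $l$, and put
\[
\xi_a=\chi_a\Pr(X_a>\tau\mid g),\qquad\Lambda=\sum_{a\in A}\xi_a.
\]
By \eqref{conditional} and \eqref{kappa},
\begin{equation}\label{truncation}
\sum_{a\in A}\Pr(X_a>\tau,\ \chi_a=0)\le Cn\,\bPhi((\alpha-1)\lambda)\le q^{\kappa-(\alpha-1)^2\delta+o(1)}\to0.
\end{equation}
Since $P\bPhi(\tau)\to e^{-x}$, it follows that $E\Lambda\to e^{-x}$.

For a standard Gaussian $G$,
\[
E\big[e^{2\lambda G-\lambda^2}1_{G\le\alpha\lambda}\big]\le D:=e^{(\alpha-1/2)\lambda^2}=q^{(2\alpha-1)\delta+o(1)}.
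\]
So if $a$ and $a'$ agree in exactly $k$ coordinates, \eqref{conditional} gives $E[\xi_a\xi_{a'}]\le CP^{-2}D^k$. The proportion of pairs $(a,a')$ that agree on a prescribed set of $k$ coordinates is at most $q^{-k}$. Therefore
\begin{equation}\label{second}
\sum_{\substack{a,a'\in A\\ a_l=a'_l\text{ for some }l}}E[\xi_a\xi_{a'}]
\le C\sum_{k=1}^n\binom nk\Big(\frac Dq\Big)^k\le C\big(e^{nD/q}-1\big)\to0,
\end{equation}
again by \eqref{kappa}. For every other pair, $\xi_a$ and $\xi_{a'}$ are independent. Thus \eqref{second} shows both that $\Var(\Lambda)\to0$ and that $E\sum_a\xi_a^2\to0$.

We have $|\prod_a(1-\xi_a)-e^{-\Lambda}|\le\sum_a\xi_a^2$. Together with \eqref{truncation}, this gives
\[
\Pr(M_P(X)\le\tau)=E\prod_{a\in A}(1-\xi_a)+o(1)\to\exp(-e^{-x}).
\]
In particular $\Pr(M_P(X)>u_P)\to1-1/e>1/2$. By Lemma \ref{lem:tail}, the variables $u_P(M_P(X)-u_P)$ have uniformly exponential tails for large $q$. Their variance therefore tends to the Gumbel variance $\pi^2/6$.
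\end{proof}

\begin{lemma}\label{lem:cold}
There are absolute constants $C_1,c_1>0$ with the following property. Let $\delta\in(0,1)$ and $\gamma=C_1(1-\delta)/\delta$. Suppose that $r_w$ vanishes at all nonzero multiples of $P$. If $q$ is large enough, depending only on $\delta$, then
\[
V_N(X)\ge\frac{c_1\delta}{\log q}\qquad\text{for all }N\ge P^{1+\gamma}.
\]
\end{lemma}

The bound does not depend on $n$, whereas the variance in Lemma \ref{lem:hot} has order $1/(n\log q)$.

\begin{proof}
In this proof $C$ denotes an absolute constant. Take $C_1=128/c_0^2$, with $c_0$ from \eqref{iidtail}. Write $u=u_q$, $\sigma=\sqrt{\delta/n}$ and $K=\lfloor N/P\rfloor$. For $a\in A$, let $W_a$ be the maximum of $w_t$ over those $t\in\{1,\dots,N\}$ that lie in the residue class $a$. It is the maximum of $K$ or $K+1$ independent standard Gaussians, and
\[
M:=M_N(X)=\max_{a\in A}\Big\{\sigma\sum_{l=1}^ng_{l,a_l}+\sqrt{1-\delta}\,W_a\Big\}.
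\]
Let $I=(I_1,\dots,I_n)\in A$ be the almost surely unique maximizer. We first show that, for an absolute constant $C_2$,
\begin{equation}\label{frozen}
\frac1n\sum_{l=1}^nE\big[u\,|g_{l,I_l}-u|\big]\le C_2 .
\end{equation}

Let $g_l^*=\max_jg_{l,j}$, attained at $j=a_l^*$, and put $\Delta(a)=\sum_l(g_l^*-g_{l,a_l})\ge0$. If $I=a$, then $\sqrt{1-\delta}\,(W_a-W_{a^*})\ge\sigma\Delta(a)$. So one of $|W_a-u_K|$ and $|W_{a^*}-u_K|$ is at least $\sigma\Delta(a)/(2\sqrt{1-\delta})$. As $w$ is independent of $g$, \eqref{iidtail} gives
\[
\Pr(I=a\mid g)\le2C_0e^{-\mu\Delta(a)},\qquad\mu=\frac{c_0\sigma u_K}{2\sqrt{1-\delta}}.
\]
For large $q$, the ratio $N/P\ge q^\gamma$ is large, and so $u_K^2\ge\log(N/P)\ge\gamma n\log q$. Hence
\[
\mu^2\ge\frac{c_0^2C_1}{4}\log q=32\log q\ge16u^2 .
\]
It follows that
\[
E\big[e^{2u\Delta(I)}\mid g\big]\le2C_0\sum_{a\in A}e^{-2u\Delta(a)}=2C_0\prod_{l=1}^nS_l,
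\qquad S_l=\sum_je^{-2u(g_l^*-g_{l,j})}.
\]
By the conditional Jensen inequality,
\begin{equation}\label{deficit}
2u\,E\Delta(I)\le\log(2C_0)+\sum_{l=1}^nE\log S_l .
\end{equation}
Every term of $S_l$ is at most one, so
\[
S_l\le e^{2u|g_l^*-u|}\sum_j\min\{1,e^{2u(g_{l,j}-u)}\}.
\]
Completing the square shows that each term of the last sum has mean $2\bPhi(u)=2/q$. There are at most $2q$ terms. Also $E[u|g_l^*-u|]\le C$ by \eqref{iidtail}. So $E\log S_l\le C$, and \eqref{deficit} gives $uE\Delta(I)\le Cn$. Since $\sum_l|g_{l,I_l}-u|\le\Delta(I)+\sum_l|g_l^*-u|$, we obtain \eqref{frozen}.

We now exhibit a random variable that is well correlated with $M$. Let
\[
h(y)=e^{-u|y-u|},\qquad T=\sum_{l,j}\big(g_{l,j}h(g_{l,j})-h'(g_{l,j})\big).
\]
The function $h$ is bounded and Lipschitz, with $|h'|=uh$ almost everywhere. By Gaussian integration by parts, each summand of $T$ has mean zero and variance $Eh(G)^2+Eh'(G)^2=(1+u^2)Eh(G)^2$. Moreover,
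\[
Eh(G)^2\le\varphi(u)\int_\bbR e^{-2u|y|-uy}\,dy=\frac{4\varphi(u)}{3u}\le\frac Cq.
\]
There are at most $2qn$ independent summands, so $ET^2\le Cn\log q$.

For fixed $w$, the maximum $M$ is Lipschitz in $g$, and $\partial M/\partial g_{l,j}=\sigma1_{I_l=j}$ almost everywhere. Integration by parts, Jensen's inequality and \eqref{frozen} give
\[
E[MT]=\sigma\sum_{l=1}^nE\,h(g_{l,I_l})\ge\sigma ne^{-C_2}.
\]
Finally, since $ET=0$, the Cauchy--Schwarz inequality gives
\[
\Var(M)\ge\frac{(E[MT])^2}{ET^2}\ge\frac{\sigma^2n^2e^{-2C_2}}{Cn\log q}=\frac{c_1\delta}{\log q}.\qedhere
\]
\end{proof}

In both of the following proofs we use that, for fixed $\kappa<1$ and large $q$, the interval $(q,2q]$ contains more than $q^\kappa$ primes. This follows from the prime number theorem.

\begin{proof}[Proof of Theorem \ref{thm:example}]
Choose $\delta$ so that $\gamma=\eta/2$ in Lemma \ref{lem:cold}. Let $\kappa=\kappa(\delta)$ and $q=\lceil(\log N)^{1/\kappa}\rceil$. List the primes in $(q,2q]$ as $q_1<q_2<\cdots$, and let $n$ be the largest index with
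\[
P=q_1\cdots q_n\le N^{1/(1+\gamma)}.
\]
For large $N$ we have $1\le n\le\log N\le q^\kappa$. In particular the list is not exhausted, so $P\ge N^{1/(1+\gamma)}/(2q)\ge N^{1-\eta}$.

Let $X$ be given by \eqref{defX} with i.i.d.\ noise $w$. Let $Y$ be the $P$-periodic extension of $X_1,\dots,X_P$. The first term of \eqref{defX} already has period $P$. Hence $Y$ is stationary, and
\[
r_Y(t)=\delta\rho(t)+(1-\delta)1_{P\mid t}\ \ge\ \delta\rho(t)+(1-\delta)1_{t=0}=r_X(t).
\]
Since $M_N(Y)=M_P(X)$, Lemma \ref{lem:hot} gives the first half of \eqref{example}. Lemma \ref{lem:cold} gives the second half, because $\log q\sim\kappa^{-1}\log\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We construct $r_X=\sum_{j\ge1}2^{-j}\rho_j$, where each $\rho_j$ is a nonnegative correlation function with finite support. Any such sum defines a member of $\cS$ with $r_X(t)\to0$.

Put $N_0=1$, and suppose that $\rho_i$ and $N_i$ have been chosen for $i<j$. Let $\delta=2^{-j}$, and take $\kappa$ and $\gamma$ from Lemmas \ref{lem:hot} and \ref{lem:cold}. Define $w\in\cS$ by
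\[
(1-\delta)r_w(t)=\sum_{i<j}2^{-i}\rho_i(t)+2^{-j}1_{t=0}.
\]
Fix an integer $R\ge1$ such that $r_w(t)=0$ for $|t|\ge R$. Take a large $q>\max\{R,N_{j-1}\}$ and $n=\lfloor q^\kappa\rfloor$ primes in $(q,2q]$. Denote the resulting sequence \eqref{defX} by $\widetilde X$, and set
\[
N_j'=RP,\qquad N_j=\lceil P^{1+\gamma}\rceil.
\]
For large $q$ we have $N_{j-1}<N_j'<N_j$. Below, $b_j$ and $B_j$ are positive constants that do not depend on $q$.

Since $R$ is coprime to $P$, we have $\rho(Rt)=\rho(t)$. So $(\widetilde X_{Rt})_{1\le t\le P}$ has the law studied in Lemma \ref{lem:hot}, and $\Pr(M_{RP}(\widetilde X)>u_P)\ge1/2$ for large $q$. Lemma \ref{lem:tail} with $B=R$ gives $V_{N_j'}(\widetilde X)\le B_j/\log N_j$. On the other hand, $P>R$ and $\log N_j\ge n$, so Lemma \ref{lem:cold} gives $V_{N_j}(\widetilde X)\ge b_j/\log\log N_j$. Fix $q$ so large that $\omega(N_j)\ge2B_j/b_j$.

Now set $\rho_j(t)=\rho(t)(1-|t|/J)_+$. Choose $J$ so large that replacing $\rho$ by $\rho_j$ in \eqref{rX} changes the ratio $V_{N_j}/V_{N_j'}$ by a factor of at most two. This completes step $j$.

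For $i>j$, all primes used for $\rho_i$ exceed $N_j$, so $\rho_i(t)=1_{t=0}$ for $|t|\le N_j$. At these lags the final correlation function therefore equals $\delta\rho_j+(1-\delta)r_w$. Hence the required inequality holds for $X$ at every $j$.
\end{proof}

\section{Variance comparison for stationary maxima}

Throughout this section $X\in\cS$, and $C$ denotes an absolute constant. The comparison passes through the average correlation
\[
\eps_N=\frac1{N^2}\sum_{s,t=1}^Nr_X(s-t)=\Var\Big(\frac{X_1+\dots+X_N}N\Big)\in[1/N,1].
\]
For $L\le N$ we have
\begin{equation}\label{epsprop}
L^2\eps_L\le N^2\eps_N,\qquad\eps_N\le4\eps_L .
\end{equation}
The first inequality holds because $r_X\ge0$. For the second, take $k=\lceil N/L\rceil$. The first inequality and the triangle inequality in $L^2$ give $N^2\eps_N\le(kL)^2\eps_{kL}\le(2N)^2\eps_L$.

\begin{lemma}\label{lem:lower}
Let $Y$ be a centered Gaussian vector in $\bbR^N$ with $E[Y_sY_t]\ge r_X(s-t)$ for all $s,t$. Then $V_N(Y)\ge\eps_N/4$.
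\end{lemma}

\begin{proof}
We keep only the best linear approximation of the maximum, as in \cite[Section 2]{LM26}. Let $m_t=Ep_t(Y)$. These numbers are nonnegative and sum to one. Writing $Y$ as a linear image of $\bG$, we get from \eqref{interp} that
\[
\Var(Q_\beta(Y))\ge\sum_{s,t=1}^Nm_sm_tE[Y_sY_t]\ge\Var\Big(\sum_{t=1}^Nm_tX_t\Big).
\]
By stationarity and the triangle inequality, the right side is at least the variance of
\[
\frac1{2N}\sum_{s=0}^{2N-1}\sum_{t=1}^Nm_tX_{s+t}.
\]
All coefficients of this linear combination are nonnegative, and those of $X_{N+1},\dots,X_{2N}$ equal $1/(2N)$. As $r_X\ge0$, its variance is at least $\eps_N/4$. Now let $\beta\to\infty$.
\end{proof}

The next lemma goes in the opposite direction. For functions that increase in each coordinate, it follows, up to the constant, from Talagrand's $L^1$--$L^2$ inequality \cite{Tal94,CL12}. We need it without a distinguished basis, since a nonnegative covariance matrix need not be of the form $BB^{\mathsf T}$ with $B$ entrywise nonnegative. The proof uses the positivity of the trace of a product of two convex Hessians, which underlies Hu's correlation inequality \cite{Hu97}. The idea of propagating the smallness of $\psi$ from one range of $b$ to another appears, in a different form, in \cite{Cha09}.

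\begin{lemma}\label{lem:threelines}
Let $f:\bbR^d\to\bbR$ be convex and smooth, with bounded derivatives of every positive order. Suppose that
\[
0\le\langle\nabla f(x),\nabla f(y)\rangle\le1\quad\text{for all }x,y,\qquad|E\nabla f(\bG)|^2\le\eps,
\]
where $0<\eps<1$. Then $\Var(f(\bG))\le\pi/\log(1/\eps)$.
\end{lemma}

\begin{proof}
By \eqref{series}, $\psi$ extends to a function that is holomorphic in the unit disc, continuous on its closure, and bounded there by one. For $-1<b<1$, Gaussian integration by parts and convexity give
\[
\psi'(b)=E\operatorname{tr}\big(\nabla^2f(\bG)\,\nabla^2f(H_b)\big)\ge0.
\]
The assumption on the gradients gives $\psi\ge0$ on $[-1,1]$. Hence
\[
0\le\psi(b)\le\psi(0)\le\eps\qquad\text{for }-1\le b\le0.
\]

Consider $\psi(\tan^2z)$ on the strip $0\le\operatorname{Re}z\le\pi/4$, where $|\tan z|\le1$. Its modulus is at most one on the strip. It is at most $\eps$ on the imaginary axis, since $\tan^2(iy)=-\tanh^2y$. Hadamard's three lines theorem gives $\psi(\tan^2x)\le\eps^{1-4x/\pi}$ for $0\le x\le\pi/4$. The derivative of $\tan^2x$ is at most $4$ on this interval. By \eqref{interp},
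\[
\Var(f(\bG))\le4\int_0^{\pi/4}\eps^{1-4x/\pi}\,dx\le\frac{\pi}{\log(1/\eps)}.\qedhere
\]
\end{proof}

The location of the maximum of $X_1,\dots,X_N$ need not be uniformly distributed, so its mean gradient is not directly controlled by $\eps_N$. We average over shifts, a device due to Benjamini, Kalai and Schramm \cite{BKS03}.

\begin{lemma}\label{lem:upper}
For every $N\ge1$, $V_N(X)\le C/\log(e/\eps_N)$.
\end{lemma}

\begin{proof}
Since $V_N(X)\le1$, we may assume that $\eps_N\le1/2$. Let $L=\lceil N\eps_N^{1/4}\rceil\le N$. By \eqref{epsprop}, $\eps_L\le\eps_N^{1/2}$. Define
\[
M^{(s)}=\max_{1\le t\le N}X_{s+t},\qquad\overline M=\frac1L\sum_{s=0}^{L-1}M^{(s)}.
\]

We first bound the variance of $\overline M$. Realize $X_t=\langle\bG,\bv_t\rangle$ for $1\le t\le2N$, with unit vectors satisfying $\langle\bv_s,\bv_t\rangle=r_X(s-t)\ge0$. The function
\[
f(x)=\frac1L\sum_{s=0}^{L-1}Q_\beta\big(\langle x,\bv_{s+1}\rangle,\dots,\langle x,\bv_{s+N}\rangle\big)
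\]
is convex, and its gradient lies in the convex hull of the $\bv_t$. By stationarity, the probability vector $m_t=Ep_t(X_{s+1},\dots,X_{s+N})$ does not depend on $s$. Therefore
\[
|E\nabla f(\bG)|=\Big|\sum_{t=1}^Nm_t\,\frac1L\sum_{s=0}^{L-1}\bv_{s+t}\Big|\le\sqrt{\eps_L}.
\]
Apply Lemma \ref{lem:threelines} with $\eps=\eps_N^{1/2}$ and let $\beta\to\infty$. This gives
\begin{equation}\label{varbar}
\Var(\overline M)\le\frac{2\pi}{\log(1/\eps_N)}.
\end{equation}

It remains to compare $\overline M$ with $M^{(0)}=M_N(X)$. Let $\mu_k=EM_k(X)$. By stationarity, $\mu_{k+1}-\mu_k=E(X_0-M_k(X))_+$, which is nonincreasing in $k$. Take $k=\lceil N/2\rceil$. The variable $M_{3k}(X)$ is the maximum of three variables with mean $\mu_k$ and variance at most one. So $\mu_{N+1}-\mu_k\le\mu_{3k}-\mu_k\le3$, and
\[
\mu_{N+1}-\mu_N\le\frac{\mu_{N+1}-\mu_k}{N+1-k}\le\frac6N.
\]
Both $M^{(s)}$ and $M^{(0)}$ are at most $M_{N+s}(X)$. Hence, for $0\le s\le L-1$,
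\[
E|M^{(s)}-M^{(0)}|\le2(\mu_{N+s}-\mu_N)\le\frac{12s}N\le12\,\eps_N^{1/4}.
\]
The two variables have the same mean, so Gaussian concentration gives $E|M^{(s)}-M^{(0)}|^4\le C$. H\"older's inequality, in the form $EZ^2\le(E|Z|)^{2/3}(EZ^4)^{1/3}$, now yields $E(M^{(s)}-M^{(0)})^2\le C\eps_N^{1/6}$. By convexity the same bound holds for $E(\overline M-M^{(0)})^2$. With \eqref{varbar},
\[
V_N(X)\le\frac{4\pi}{\log(1/\eps_N)}+C\eps_N^{1/6}\le\frac{C}{\log(e/\eps_N)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Let $v=V_P(Y)\le1$. By \eqref{epsprop} and Lemma \ref{lem:lower}, $\eps_N\le4\eps_P\le16v$. Since $\eps_N\le1$, we get
\[
\log(e/v)\le\log16+\log(e/\eps_N)\le4\log(e/\eps_N).
\]
Lemma \ref{lem:upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The upper bound in \eqref{modulus} is Theorem \ref{thm:comparison} with $P=N$. For the lower bound with small $v$, apply Theorem \ref{thm:example} with $\eta=1/2$ and $N=\lceil e^{2/v}\rceil$. Then $V_N(Y)\le2/\log N\le v$ and $V_N(X)\ge c/\log(e/v)$. The remaining values of $v$ are covered because the supremum is nondecreasing in $v$.

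The lower bounds in \eqref{ratios} follow from Theorem \ref{thm:example} with $\eta=1/2$. For the upper bounds, let $v$ be the denominator of either ratio. Theorem \ref{thm:comparison} applies, with $Y=(X_1,\dots,X_P)$ in the second case, and bounds the ratio by $C/(v\log(e/v))$. The function $v\log(e/v)$ increases on $(0,1]$. Also $v\ge c/\log N$ by Theorem \ref{thm:DEZ}, the case $P=1$ being trivial. Hence both ratios are at most $C\log N/\log\log N$.
\end{proof}

\section{Discussions}

A first application is a criterion for superconcentration. Lemmas \ref{lem:lower} and \ref{lem:upper} give, for every $X\in\cS$,
\begin{equation}\label{twosided}
\frac{\eps_N}4\le V_N(X)\le\frac{C}{\log(e/\eps_N)}.
\end{equation}
A stationary Gaussian sequence is ergodic exactly when its spectral measure has no atoms \cite{Mar49}. By Wiener's lemma, this means that the Ces\`aro means of $r_X^2$ tend to zero. For $0\le r_X\le1$, this is equivalent to $\eps_N\to0$. So, for $X\in\cS$,
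\[
V_N(X)\to0\quad\text{if and only if}\quad X\text{ is ergodic}.
\]
No pointwise decay of the correlations is required. The upper bound in \eqref{twosided} does need the sign condition: for $X_t=(-1)^tG$ we have $\eps_N\to0$, but $V_N(X)=1-2/\pi$ for all $N\ge2$.

Our last comment concerns directed polymers. It is proposed in \cite[Section 4]{Hua21} to estimate the variance of the ground state energy by changing the covariance structure and comparing. The periodic part of \eqref{defX} is itself a normalized polymer Hamiltonian: a path has $n$ steps and may visit any of $q_l$ sites at time $l$. With $n=\lfloor q^\kappa\rfloor$, Lemmas \ref{lem:hot} and \ref{lem:cold} give a field with $V_N(X)\ge c(\delta)/\log n$ whose correlations are dominated by those of a field with $V_N(Y)=O(1/(n\log n))$. Thus the ordering of covariances, even together with stationarity, can turn a polynomial gain for the comparison field into a merely logarithmic one. This proves nothing about the lattice polymer, for which a logarithmic gain is known in dimension $1+1$ \cite[Section 8]{Cha08}. It does show that a polynomial gain there cannot come from a comparison principle valid throughout $\cS$.

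\begin{thebibliography}{99}

\bibitem{BKS03} I. Benjamini, G. Kalai and O. Schramm, First passage percolation has sublinear distance variance, \emph{Ann. Probab.} 31 (2003), 1970--1978.

\bibitem{Ber64} S. M. Berman, Limit theorems for the maximum term in stationary sequences, \emph{Ann. Math. Statist.} 35 (1964), 502--516.

\bibitem{BKL02} A. Bovier, I. Kurkova and M. L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, \emph{Ann. Probab.} 30 (2002), 605--651.

\bibitem{Cha08} S. Chatterjee, Chaos, concentration, and multiple valleys, arXiv:0810.4221.

\bibitem{Cha09} S. Chatterjee, Disorder chaos and multiple valleys in spin glasses, arXiv:0907.3381.

\bibitem{CL12} D. Cordero-Erausquin and M. Ledoux, Hypercontractive measures, Talagrand's inequality, and influences, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, Springer, 2012, 169--189.

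\bibitem{Der81} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} 24 (1981), 2613--2626.

\bibitem{DEZ15} J. Ding, R. Eldan and A. Zhai, On multiple peaks and moderate deviations for the supremum of a Gaussian field, \emph{Ann. Probab.} 43 (2015), 3468--3493. Numbering as in arXiv:1311.5592.

\bibitem{Hu97} Y. Hu, It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities, \emph{J. Theoret. Probab.} 10 (1997), 835--848.

\bibitem{Hua21} C.-H. Huang, Nonsymmetric examples for Gaussian correlation inequalities, arXiv preprint, October 2021.

\bibitem{LM26} J. Li and S. Muirhead, The maximum of a strongly correlated Gaussian process, arXiv:2605.20700.

\bibitem{Mar49} G. Maruyama, The harmonic analysis of stationary stochastic processes, \emph{Mem. Fac. Sci. Kyushu Univ. Ser. A} 4 (1949), 45--106.

\bibitem{MY75} Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, \emph{Stochastic Process. Appl.} 3 (1975), 1--18.

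\bibitem{Sle62} D. Slepian, The one-sided barrier problem for Gaussian noise, \emph{Bell System Tech. J.} 41 (1962), 463--501.

\bibitem{Tal94} M. Talagrand, On Russo's approximate zero-one law, \emph{Ann. Probab.} 22 (1994), 1576--1587.

\bibitem{Tan15} K. Tanguy, Some superconcentration inequalities for extrema of stationary Gaussian processes, arXiv:1503.06563.

\end{thebibliography}

\end{document}
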